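# Revolving Areas of Radius 2 Are a Complexity Threshold for Labeled Unit Discs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every start and final position of $n$ labeled unit-disc robots has a *revolving area*: a disc of radius 2 that contains the robot and avoids the obstacles and the robots at all other such positions. Agarwal, Geft, Halperin and Taylor showed that feasibility is then easy to decide, and that the minimum total distance is within a constant factor of the sum of the individual shortest paths.

We show that neither conclusion survives any fixed decrease of the radius, even if the areas are centered at their positions and arbitrarily far apart. For every fixed radius in $[1,2)$, feasibility is PSPACE-complete. There are feasible instances of diameter $O(n)$ in which every robot is at distance $O(1)$ from its target, yet every plan has total length $2^{\Omega(n)}$. On feasible instances with binary coordinates, approximating the optimum within a factor $2^{n^c}$ is PSPACE-hard for every constant $c$. Our workspaces are rectilinear polygons with holes, and robots may touch each other and the walls.

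## 1 Introduction

Multi-robot motion planning (MRMP) is intractable in general, and a standard remedy is to assume some room around the start and final positions. For labeled unit discs the natural amount is a disc of radius 2, the smallest disc in which two robots can exchange places.

With less room a plan need not exist, since two robots cannot pass each other in a corridor of width less than 4. That obstruction is easy to recognize, however. One might still hope for an efficient algorithm that decides whether a plan exists and finds a reasonably short one, as is possible for pebbles on a graph [9]. We rule this out under standard complexity assumptions, and we show unconditionally that short plans need not exist.

**Related Work.** Revolving areas were introduced by Solomon and Halperin [10]. Agarwal, Geft, Halperin and Taylor [3] gave a polynomial-time constant-factor approximation of the total distance in this model, and asked whether its separation bounds can be tightened.

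The closest result to ours is by Farhana, Filtser and Goldshtein [6]. They show that distance 2 between the positions and the obstacles guarantees a labeled plan whenever each robot can reach its target alone, and that distance $2-\varepsilon$ does not. Their lower bound is an infeasible instance. It does not address the complexity of the problem or the length of plans. For *unlabeled* discs less room suffices [2, 4, 6]. For example, obstacle distance about 1.354 and mutual distance about 3.291 allow a constant-factor approximation [6].

Without separation assumptions, Abrahamsen et al. [1] proved PSPACE-hardness for unit discs in polygons with holes. Like the earlier reduction in [11], theirs uses the constraint logic of Hearn and Demaine [8], and its robots start inside narrow gadgets. Separation forbids such starting positions.

We also use constraint logic, including the crossover of [8], and we draw graphs as bar visibility representations [12]. Assigning one robot to each cell of a full packing is in the spirit of the argument for squares in [1].

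**Problem Statement.** Let $\mathcal W$ be a closed polygon with holes that has $m$ vertices with rational coordinates. The free space $\mathcal F$ is the set of centers of unit discs contained in $\mathcal W$. An instance $\mathcal I$ gives each robot $R_i$, $1\le i\le n$, a start position $s_i$ and a final position $f_i$.

A *plan* moves all centers continuously in $\mathcal F$ from their start to their final positions, keeping them at distance at least 2 from each other. Its *cost* is the sum of the path lengths, and $\mathrm{OPT}(\mathcal I)$ is the infimum of the costs. We place no monotonicity restriction on plans.

An instance is *$(\rho,\mu)$-separated* if its $2n$ positions are at distance at least $\rho$ from the obstacles and at least $\mu$ from each other. A $(2,4)$-separated instance has revolving areas. **Throughout, we fix a rational $\rho$ with $1\le\rho<2$ and an integer $\mu\ge4$.** Hidden constants may depend on them.

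**Our Results.** The following hold for $(\rho,\mu)$-separated instances in rectilinear polygons with holes, even if every $s_if_i$ is a segment in $\mathcal F$ of length at most $3\mu$.

**(A) Hardness of feasibility.** Deciding whether a plan exists is PSPACE-complete (Theorem 9).

**(B) Exponential cost.** There are feasible instances with $O(n)$ vertices and diameter $O(n)$ whose optimum is $2^{\Omega(n)}$ (Theorem 10). Under the same conditions with $\rho=2$, the optimum is $O(n)$ by [3].

**(C) Hardness of approximation.** Even on feasible instances, approximating the optimum within $2^{n^c}$ is PSPACE-hard for every constant $c$. With polynomially bounded coordinates, approximating it within $n^c$ is NP-hard (Theorem 11).

Our robots start in a hall that is slightly too narrow for overtaking, and the last two must exchange places. They can do so only after nearly all robots have been packed into an initially empty labyrinth. The labyrinth can be filled through a single door, every complete filling encodes a legal state of a constraint graph, and admitting the last robots forces this state to be reconfigured. The constraints rest on one geometric fact: a row of discs fits into a slightly short corridor only if enough of them step aside.

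## 2 Constraint Graphs

A *query* is a 3-CNF formula $\varphi$, with at most three literals per clause, together with two literals $\alpha,\beta$. A *walk* of length $k$ is a sequence of $k+1$ satisfying assignments in which consecutive assignments differ in one variable, $\alpha$ is true in the first, and $\beta$ is true in the last.

**Lemma 1.**

1. Deciding whether a query has a walk is PSPACE-hard.
2. It is NP-hard to distinguish queries with a walk of length 0 from queries with no walk.
3. For every $k$ there is a query with $4k$ variables that has a walk, but none of length less than $2^k$. Each variable occurs in $O(1)$ clauses, each clause lies within eight consecutive variables, and $\alpha,\beta$ use the first four.

*Proof.* Gopalan et al. [7] proved that it is PSPACE-complete to decide whether two given satisfying assignments $\sigma,\tau$ of a 3-CNF formula are joined by single-variable changes through satisfying assignments. For (1), add new variables $\alpha,\beta$. Add the clause $\neg\alpha\vee\lambda$ for each literal $\lambda$ true in $\sigma$, and the clause $\neg\beta\vee\lambda$ for each $\lambda$ true in $\tau$. For (2), take an instance of 3SAT and two unused variables.

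For (3) we use a standard doubling recursion. For $1\le i\le k$, take variables $v_{i1}\ge v_{i2}\ge v_{i3}\ge v_{i4}$, enforcing the inequalities by 2-clauses, and let $z_i$ be their sum. For $i<k$, add
$$(v_{i1}\vee\neg v_{i+1,1}),\qquad(\neg v_{i2}\vee v_{i3}\vee v_{i+1,4}),\qquad(\neg v_{i4}\vee\neg v_{i+1,1}).$$
These say that $z_i\in\{0,4\}$ forces $z_{i+1}=0$, and that $z_i=2$ forces $z_{i+1}=4$. Let $\alpha=\neg v_{11}$ and $\beta=v_{14}$.

While $z_i$ travels between 0 and 4, the value $z_{i+1}$ must make this trip twice. This gives the lower bound. A walk exists by induction: set $z_1=1$, bring $z_2$ to 4, raise $z_1$ to 3, bring $z_2$ back to 0, and set $z_1=4$. ∎

In a *constraint graph*, each edge is *light* (weight 1) or *heavy* (weight 2), and each vertex has one of the following types.

| Type | Incident weights | Demand |
|---|---|---|
| OR | 2, 2, 2 | 2 |
| AND | 1, 1, 2 | 2 |
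| quad | 1, 1, 1, 1 | 2 |
| relay | any two | the smaller weight |
| free | at most three | 0 |

Three special edges have only one endpoint. Two of them are heavy *gates* $a$ and $b$. The third, the *inlet*, is attached to a free vertex and is never oriented.

An orientation is *legal* if the weight entering each vertex is at least its demand. A gate is *open* if it points away from its vertex. A *run* of length $k$ is a sequence of $k+1$ legal orientations in which consecutive orientations differ in one edge, $a$ is open in the first, and $b$ is open in the last.

A *layout* draws a connected constraint graph as follows.

- The vertices are disjoint horizontal segments, called *bars*, above the $x$-axis.
- The edges are disjoint vertical segments that end in the relative interiors of their bars and miss all other bars.
- The edges $b$, $a$ and the inlet descend to $(0,0)$, $(2K,0)$ and $(3K,0)$, respectively, for some $K>0$.
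- The number $K$ and all coordinates of endpoints are multiples of 8.

The *size* of a layout is the total length of its segments.

**Lemma 2.** From a query one can compute in polynomial time a layout of polynomial size with the following properties. A run of length $k$ yields a walk of length at most $k$. A walk yields a run, of length 0 if the walk has length 0. For the queries of Lemma 1(3), the size is $O(k)$.

*Proof.* **The graph.** Delete tautological clauses, and repeat literals so that each clause has exactly three. Each clause becomes an OR vertex. Each variable becomes two relays, one per literal, joined by a heavy *variable edge*.

From the relay of a literal $\lambda$ grows a binary tree. Each branching is an AND vertex whose heavy edge is on the side of the root. Its two light edges lead to relays that continue with heavy edges. The tree has one output to a clause for each occurrence of $\lambda$, and one output to a private free vertex. If $\lambda=\alpha$, a further output passes through a relay and continues as the gate $a$; likewise for $\beta$ and $b$. Join the free vertices in a path of heavy edges, and attach the inlet to its first vertex. The graph is connected.

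Given a legal orientation, call $\lambda$ true if its variable edge points to its relay. If an output points away from the root, then so does every edge between it and the root, and $\lambda$ is true. Hence a run yields a walk that is no longer.

Conversely, given a satisfying assignment, orient the variable edges accordingly. Direct the trees of true literals away from their roots and the other trees toward their roots. This is legal. To change $\lambda$ from true to false, reverse its tree from the leaves to the root, then the variable edge, and then the tree of $\neg\lambda$ from the root to the leaves. Hence a walk yields a run.

**The drawing.** Place the bars side by side on a horizontal line. Begin with the bars of $b$, $a$ and the inlet, spaced in the required ratio. Put each AND vertex between its two relays.

Draw each ordinary edge as a ⊓ shape above the line. Use distinct abscissae for all vertical segments, and distinct heights for edges whose horizontal ranges overlap. Light edges join the facing ends of neighboring bars at the lowest height, so only heavy edges cross.

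For Lemma 1(3), order the bars and the path of free vertices by variable. Then each edge spans $O(1)$ bars, and $O(1)$ heights suffice.

**Crossings.** Replace each crossing by the planar crossover of [8], which we verify for completeness. It has quad vertices $p_1,q_1,p_2,q_2$ and light edges $p_1q_1$, $p_2q_2$. It also has six AND vertices, whose light edges are attached as follows:
$$W,M_1:\ \{p_1,q_1\},\qquad M_2,E:\ \{p_2,q_2\},\qquad N:\ \{p_1,p_2\},\qquad S:\ \{q_1,q_2\}.$$
A heavy edge joins $M_1$ to $M_2$. The heavy edges of $W,N,E,S$ are the four ends, in this cyclic order.

In a legal orientation, at least three of the six light edges between $\{p_i,q_i\}$ and AND vertices must point to $\{p_i,q_i\}$. An AND vertex whose heavy edge leaves it absorbs both of its light edges, and the edge $M_1M_2$ leaves $M_1$ or $M_2$. It follows that the ends at $N$ and $S$ cannot both point out of the gadget. If the end at $W$ points out, then $M_1M_2$ points to $M_1$, and so the end at $E$ points in.

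The edges at $W,M_1,M_2,E$ form one strand, and the remaining edges form the other. Direct each strand consistently from one end to the other. This is legal, with every quad receiving one unit from each strand. Either strand can be reversed legally, edge by edge, from its head back to its tail.

Subdividing an edge by a relay, keeping the weight, behaves in the same way. Thus every reversal of an original edge can be simulated. Conversely, read the direction of an original edge from one fixed piece of it outside the gadgets. If an end piece points into an original vertex, then all these pieces point that way. So runs project to runs that are no longer.

Finally, scale by a constant and insert at each crossing a fixed rectilinear drawing of the gadget, with bars as vertices and edges leaving them vertically. Turn every horizontal segment of an edge into a relay, slightly prolonged at both ends. Scaling by another constant gives a layout. ∎

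## 3 The Construction

We turn a layout into an instance $\mathcal I$. Set
$$\eta=0.0002,\qquad \nu_1=0.2,\qquad \nu_2=0.24.$$

**Overall description.** Consider the points with even integer coordinates that lie on a bar, on an edge, or on the segment from $(0,0)$ to $(3K,0)$. The $2\times2$ squares centered at these points are the *cells*. Those on the $x$-axis form the *door*, and the others form the *machine*. The cells of an edge form its *column*. A cell shared by a bar and an edge is a *junction*.

Let $N$ be the number of cells, and let $n=N+1$. Write $\xi_b=0$ and $\xi_a=2K$ for the abscissae of the gates.

**Gadgets.** We modify the union of the cells in four ways.

1. In a bar of demand $h$, move the right wall of the last cell to the left by $h\eta$.
2. In an ordinary edge of weight $w$, take the cell centered 4 units above the lower endpoint, and move its right wall to the right by $\nu_w$. We call this cell the *niche*. It is not adjacent to a junction.
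3. Move the right wall of the last door cell to the right by $1/2$.
4. For each gate $e$, remove the set $\{0.3<|x-\xi_e|\le1,\ 1<y<1.01\}$. The column of $e$ now meets the door only in a *window* of width $0.6$.

To obtain $\mathcal W$, add three rectangles:

- the *passage* $[-4,-1]\times[-1,1]$;
- the *pocket* $[-\frac52,-\frac12]\times[-3,-1]$;
- the *hall* $[-8-2\mu n,-4]\times[-\rho,\rho]$.

Let $s_i=(-4-2\mu i,\,0)$. Let $f_i=s_i+(\mu,0)$ for $i\le n-2$, and let
$$f_{n-1}=s_n+(\mu,0),\qquad f_n=s_{n-1}+(\mu,0).$$
The instance is $(\rho,\mu)$-separated, and every $s_if_i$ is a free segment of length at most $3\mu$. The number $n$ is proportional to the size of the layout. The polygon has $O(n)$ vertices and diameter $O(n)$.

**Basic properties.** When we assign centers to cells, a cell includes its left and bottom sides but not the other two. The *offset* of a center is its position relative to the center of its cell. No center lies in a window or in the strips added in steps 2 and 3, because these are too close to a wall.

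A robot's offset cannot point toward an unmodified wall of its cell. So the vertical offset is 0 in the cells of a bar other than junctions. The horizontal offset is 0 in the machine cells of a column other than junctions and niches, and it lies in $[0,\nu_w]$ in a niche. In a junction the vertical offset is zero or points toward the edge. We call its absolute value the *retreat* of the edge at that bar.

The corners of the windows give two more bounds, since $1-\sqrt{1-0.3^2}<0.047$. Below a gate, a center in the door has $y\le0.05$. In the lowest machine cell of a gate, the vertical offset is at least $-0.04$.

For a gate $e$, let $Z_e$ be the set of points of $\mathcal F$ that lie in the machine, or in the door with $x\ge\xi_e$.

**Lemma 3.** Each cell contains at most one center that lies in $Z_b$.

*Proof.* Let $(x,y)$ be the offset of such a center. The corner of the cell in its quadrant is not interior to $\mathcal W$. (In the first door cell, only the two right quadrants matter.) Therefore $(1-|x|)^2+(1-|y|)^2\ge1$, which implies $|x|+|y|\le1$. Two points of this diamond are at distance 2 only if they are opposite vertices, and the cell contains no such pair. ∎

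Put $g(t)=2-\sqrt{4-t^2}$. Suppose two horizontally adjacent cells contain centers with offsets $(x,y)$ on the left and $(x',y')$ on the right. Since the centers are at distance at least 2,
$$x'\ge x-g(y'-y).\tag{1}$$
The analogous inequality holds for vertically adjacent cells.

## 4 Correctness and Analysis of the Construction

We first turn a run into a plan (Section 4.1). We then study configurations in which the machine is full (Section 4.2), and use them to turn any plan into a run (Section 4.3).

### 4.1 Feasibility

Given a legal orientation, we define one *site* in each cell. Let $\delta_w=\nu_w^2/2$, so that $\delta_1=0.02$ and $\delta_2=0.0288$. An oriented edge of weight $w$ gets retreat $\delta_w$ at a vertex it points to, and retreat 0 otherwise. The inlet gets retreat 0.

- In an ordinary edge with lower retreat $u$ and upper retreat $u'$, the vertical offset is $u$ below the niche and $-u'$ above it. The niche has offset $(\nu_w,(u-u')/2)$.
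- In a gate or the inlet with retreat $u$, all machine cells have vertical offset $-u$.
- In a bar with vertical offsets $y_1,y_2,\dots$, the horizontal offsets are $x_1=0$ and $x_{i+1}=x_i-(y_{i+1}-y_i)^2/4$. They satisfy $|x_i|<0.002$.
- Door cells have offset $(1/2,0)$.

All remaining offset coordinates are 0.

**Lemma 4.** Robots can occupy all sites simultaneously. Moreover, the following hold.

1. If all machine sites are occupied and any robots in the door are at sites, a legal edge reversal can be carried out at cost $O(n)$.
2. If all robots in cells are at sites, a robot in the machine can move to the site of an adjacent empty machine cell at cost $O(1)$.

*Proof.* A disc with offset $(x,y)$, where $|x|+|y|\le1/2$, avoids the corners of its cell. It protrudes only across the sides toward which it is shifted, by $|x|$ and $|y|$. So only the ends of the bars and the windows need checking.

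The last site of a bar has horizontal offset $-\sum u^2/2$, summed over the retreats at that bar. Since $\delta_w^2/2\ge w\eta$ and the orientation is legal, this offset is at most $-h\eta$. The lowest robot of a gate clears the window because $(0.99-\delta_2)^2+0.3^2>1$.

Adjacent machine sites are at distance at least 2. Either their vertical distance is exactly 2, or their squared distance has the form $(2-t^2/4)^2+t^2\ge4$. The other pairs of machine sites are farther apart. Door sites are 2 apart. They clear the columns above them because $(1/2)^2+(2-\delta_2)^2>4$, and this remains so during the motions below.

For (1), interpolate the retreats of the reversed edge linearly and use the same formulas. Both orientations are legal, so the other edges meet every demand throughout, and the checks above still apply.

For (2), it suffices to bring a robot from its site to the midpoint of the side shared with the empty cell. The second half of the move is the reverse of such a motion. Use coordinates $(s,r)$ centered in the robot's cell, with $s$ pointing toward the empty cell, and follow
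$$(s_0,r_0)\to(1/4,r_0)\to(1/4,0)\to(1,0).$$
This path is free, since $|s|+|r|\le1/2$ on the first two legs and the third is on the axis of the corridor. We check the other robots.

- *Behind.* The first leg moves away from this robot. Afterwards the $s$-distance exceeds 2.
- *Beside.* This occurs only at a junction. If we move along the bar, then $0\le r\le u$, while the neighbor in the column has $r=2+u$. If we move along the column, the first leg moves away from both neighbors in the bar. Afterwards the squared distance is at least $1.996^2+(1/4)^2>4$.
- *Diagonal.* Neither cell is a niche, so all offset coordinates of the two sites are at most $0.03$ in absolute value. The squared distance is at least $0.97^2+1.94^2>4$.

All other machine robots are more than 2 away in one coordinate. ∎

**Lemma 5.** A run of length $k$ yields a plan of cost $O(n^2+nk)$.

*Proof.* A robot can pass along the $x$-axis below a gate if the gate is open or its lowest machine cell is empty. We load $R_1,\dots,R_N$ in this order, beginning with the sites of the first orientation, in which $a$ is open.

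1. Fill every machine cell except the lowest one of $b$. Each robot travels along the axis to $(3K,0)$ and then up to $(3K,2)$. The cells being filled form a connected set, so Lemma 4(2) lets us vacate the entrance cell before each arrival.
2. There are $K$ door sites to the left of $\xi_a$ and $K/2+1$ to its right. Bring $K/2+2\le K$ robots to the rightmost sites of the first group.
3. By Lemma 4(2), shift robots along a path of machine cells so that the vacancy moves to the entrance cell. The waiting robots then pass gate $a$ and fill this cell and the $K/2+1$ door sites to the right of $\xi_a$.
4. Carry out the run, using Lemma 4(1). Now $b$ is open.
5. Fill the remaining $K$ door sites. Robot $R_N=R_{n-1}$ ends at $(1/2,0)$.

Next, $R_n$ moves to $(-3/2,0)$ and down to $(-3/2,-2)$ in the pocket. Robot $R_{n-1}$ moves left along the axis to $s_n$, and $R_n$ takes its place at $(1/2,0)$. Reversing the five steps returns the robots to the start positions, with the last two exchanged. Finally, all robots move right by $\mu$.

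Each robot's arrival costs $O(n)$, and so does each reversal. ∎

### 4.2 Full configurations

A configuration is *$e$-full*, for a gate $e$, if $Z_e$ contains as many centers as there are cells that meet it. By Lemma 3, each of these cells then contains exactly one center of $Z_e$. A configuration is *full* if it is $a$-full or $b$-full. We assume nothing about how it was reached.

Set $\theta_1=0.0105$, $\theta_2=0.015$ and $\gamma=0.0005$. An edge of weight $w$ *serves* one of its vertices if its retreat there exceeds $\theta_w$.

**Lemma 6.** In a full configuration, both offset coordinates in every junction are at most $0.11$ in absolute value, and the following hold.

1. The retreats of an ordinary edge of weight $w$ satisfy $u+u'\le2\theta_w-\gamma$.
2. The edges serving a vertex have total weight at least its demand.
3. If a center in the door has abscissa $\xi_e$, then the gate $e$ does not serve its vertex.

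*Proof.* Let $U$ be the largest retreat, and let $X\le1$ be the largest absolute horizontal offset in a junction.

In a bar of demand $h$, the first horizontal offset is at least 0 and the last is at most $-h\eta$. There are at most four junctions, and no two are adjacent. Summing (1) along the bar, and along its initial and final portions, gives
$$h\eta\le\sum 2g(u),\qquad X\le8g(U),\tag{2}$$
where the sum is over the retreats at the bar.

Summing the vertical version of (1) along an ordinary edge gives
$$u+u'\le2g(\nu_w)+2g(X).\tag{3}$$
For a gate it gives $u\le0.04+g(X)$.

For the inlet, consider the last door cell. Its vertical offset is nonnegative, and its horizontal offset is at most $1/2$. Applying (1) from the door cell below the gate for which the configuration is full, the horizontal offset is also at least $-3g(0.05)-g(1)>-1/2$. Hence the inlet has retreat at most $g(1/2)+g(X)$.

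Since $2g(\nu_w)<0.04$, these bounds together give
$$U\le0.04+g(X)+g(\max\{X,1/2\}).$$
Applying this inequality and (2) alternately, starting from $X\le1$, we obtain
$$U\le0.576,\quad X\le0.68,\quad U\le0.28,\quad X\le0.16,\quad U\le0.11,\quad X\le0.025.$$
Now $2g(X)<0.00032$, while $2g(\nu_1)<0.02006$ and $2g(\nu_2)<0.02891$. So (3) implies claim 1.

For claim 2, suppose that the serving edges have total weight less than the demand $h$. Then no heavy edge serves the vertex. At most one light edge does, and only if $h=2$. The contribution $2g(u)$ of an edge to (2) is at most

- $1.06\eta$ for a serving light edge, by claim 1;
- $0.28\eta$ for any other light edge;
- $0.57\eta$ for a heavy edge.

The sum is therefore at most $1.91\eta$ at an AND, $1.90\eta$ at a quad, $1.71\eta$ at an OR, and $1.14\eta$ at a relay of demand 2. It is at most $0.85\eta$ at a relay of demand 1. Each case contradicts (2).

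For claim 3, the center in the door has $y\ge0$ and lies directly below the lowest robot of the column. That robot therefore has nonnegative vertical offset. Summing along the column gives $u\le g(X)<\theta_2$. ∎

### 4.3 Cost of a plan

The next lemma is where we use $\rho<2$.

**Lemma 7.** Every plan passes through a configuration that is both $a$-full and $b$-full.

*Proof.* Call $\mathcal F\cap\{|y|<1\}$ the *lane*. It contains every free point of the hall, since $\rho-1<1$. Two centers in the lane cannot have the same abscissa. A center can enter or leave the lane only at $q=(-3/2,-1)$ or at $(3K,1)$. The part of $\mathcal F$ with $y\le-1$ is the segment from $q$ to $(-3/2,-2)$, which holds at most one center.

Call a time *critical* if $R_n$ has abscissa at least $1/5$, or if $R_n$ has abscissa at least $-3/2$ and some center is at $q$. The critical times form a closed set.

Before the first critical time, $R_n$ stays in the lane, and any robot that enters the lane does so to its right. Hence $R_n$ remains the leftmost robot in the lane. It is not leftmost at the end of the plan, so a first critical time $t^*$ exists. By continuity, no center in the lane is to the left of $R_n$ at time $t^*$.

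We claim that at time $t^*$ every center in the lane has $x\ge1/5$. This is clear if $R_n$ has abscissa at least $1/5$. Otherwise some center is at $q$. A point of the lane with $-3/2\le x<1/5$ has $-1<y\le0.05$. Its squared distance from $q$ is thus less than $1.7^2+1.05^2<4$, so it is not a center. This proves the claim.

Consequently $Z_b$ contains at least $n-1=N$ centers, and the configuration is $b$-full. By (1), the center in the door cell below $a$ has horizontal offset at least $1/5-2g(0.05)>0$. So the configuration is also $a$-full. ∎

**Lemma 8.** Every plan yields a run. A plan of finite cost $C$ yields a run of length $O(n(C+1))$.

*Proof.* Take $t^*$ from Lemma 7. For a gate $e$, let $t_e$ be the infimum of the times $t$ such that the configuration is $e$-full throughout $[t,t^*]$.

Since $Z_e$ is closed, the configuration at $t_e$ is $e$-full. Since $Z_e$ is initially empty, $t_e$ is not the initial time. Some center must then lie on the boundary of $Z_e$ relative to $\mathcal F$, for otherwise the configuration would be $e$-full slightly earlier as well. This boundary lies in the door at abscissa $\xi_e$. By Lemma 6(3), the gate $e$ does not serve its vertex at time $t_e$.

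Let $J$ be the closed interval between $t_a$ and $t_b$. All configurations in $J$ are full. By the offset bound of Lemma 6 and continuity, each junction holds the same robot throughout $J$.

Split $J$ into closed pieces such that any two positions of one robot within a piece are at distance at most $\gamma$. Finitely many pieces suffice by uniform continuity, and $1+C/\gamma$ suffice for a plan of cost $C$. Add the one-point pieces $\{t_a\}$ and $\{t_b\}$ at the ends.

Within a piece, an edge cannot serve one endpoint at time $t$ and the other at time $t'$. Indeed, this would give $u(t)+u'(t)>2\theta_w-\gamma$, contrary to Lemma 6(1). So for each piece we can direct every edge toward the vertex it serves during that piece, if there is one. Open the gates that do not serve, and direct the remaining edges arbitrarily. By Lemma 6(2), these orientations are legal.

Two consecutive pieces share a time $t$. Their orientations agree on the edges that serve at time $t$, and these edges alone meet all demands. We can therefore pass from one orientation to the next by reversing the other edges one at a time, in at most $n$ steps.

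The gate $a$ is open for $\{t_a\}$, and $b$ is open for $\{t_b\}$. The resulting sequence, read backwards if $t_b<t_a$, is a run. ∎

## 5 Hardness and Lower Bounds

In each theorem below, $1\le\rho<2$ and $\mu\ge4$ are fixed. The instances are $(\rho,\mu)$-separated, $\mathcal W$ is a rectilinear polygon with holes, and each $s_if_i$ is a free segment of length at most $3\mu$.

**Theorem 9.** Deciding whether such an instance has a plan is PSPACE-complete.

*Proof.* By Lemmas 2, 5 and 8, the constructed instance has a plan if and only if the query has a walk. Hardness follows from Lemma 1(1). Deciding whether two points lie in the same connected component of a semialgebraic set is in PSPACE [5], which gives membership. ∎

The unlabeled version of every constructed instance is trivial: move all robots to the right by $\mu$.

**Theorem 10.** For infinitely many $n$ there is a feasible such instance with $n$ robots, $O(n)$ vertices and diameter $O(n)$, for which $\mathrm{OPT}=2^{\Omega(n)}$.

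*Proof.* Apply the construction to the $k$th query of Lemma 1(3). Then $n=\Theta(k)$ by Lemma 2, and the instance is feasible by Lemma 5. By Lemmas 8 and 2, a plan of cost $C$ yields a walk of length $O(n(C+1))$. Every walk has length at least $2^k$, so $C=2^{\Omega(n)}$. ∎

**Theorem 11.** Fix a positive integer $c$, and consider only feasible such instances. Approximating $\mathrm{OPT}$ within a factor $2^{n^c}$ is PSPACE-hard when coordinates are given in binary. Approximating it within a factor $n^c$ is NP-hard even when all coordinates are polynomially bounded in $n$.

*Proof.* Lengthen the hall to the left by $\Lambda$, and attach a $10\times10$ room, centered on the $x$-axis, at its far end. The last two robots can exchange places in this room, so the instance is always feasible.

In a plan of cost less than $\Lambda$, no robot reaches the room. Lemmas 7 and 8 do not depend on the length of the hall, so they apply to such a plan. Hence $\mathrm{OPT}\ge\Lambda$ if the query has no walk.

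If the query has a walk, then a shortest run has length less than $2^n$. Lemma 5 gives $\mathrm{OPT}\le B$ for an explicit $B=O(n2^n)$. Choose an integer $\Lambda>2^{n^c}B$ with polynomially many bits, and apply Lemma 1(1).

If the query has a walk of length 0, we may take $B=O(n^2)$. Choose a polynomially bounded $\Lambda>n^cB$, and apply Lemma 1(2). ∎

## 6 Conclusion

For labeled unit discs in polygons with holes, radius 2 marks more than the point at which a plan is guaranteed to exist. At radius 2 there is a polynomial-time constant-factor approximation [3]. At every fixed smaller radius the problem is PSPACE-complete and optimal plans can be exponentially long, however far apart the robots start and finish.

Our construction uses holes and corridors of width exactly 2, and we have not proved the same threshold for simple polygons. A second question concerns the other requirement on a revolving area. If a non-concentric area of radius 2 avoids the obstacles, how far may other robots intrude into it before the constant-factor guarantee is lost?
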